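# Approximating the Directed-Component Relaxation of Steiner Tree via Thin Components

Claude

*Autonomous unpublished manuscript*

The *directed-component cut relaxation* (DCR) is the linear program behind the $(\ln(4)+\varepsilon)$-approximation for Steiner tree [Byrka, Grandoni, Rothvoß, Sanità-'13]. It has one variable for each directed component, and it is **NP**-hard to solve exactly. It is approximated by keeping only the components with at most $k$ terminals. A factor $1+\varepsilon$ requires $k=2^{\Theta(1/\varepsilon)}$, and the resulting running time is $n^{2^{O(1/\varepsilon)}}$.

In this paper we ask how much time an accuracy of $\varepsilon$ really costs. We give a deterministic $(1+\varepsilon)$-approximation for DCR that runs in time $2^{O(1/\varepsilon)}$ times a fixed polynomial in the input size. In place of small components it uses *thin* components. These may have exponentially many terminals, but each of their subtrees interacts with the rest only through $O(1/\varepsilon)$ clusters of the current dual solution.

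We also show that, under the Gap Exponential Time Hypothesis (Gap-ETH), the dependence on $\varepsilon$ cannot be lowered to $2^{o(1/\varepsilon)}$. Under the same hypothesis, the best factor achievable for DCR in polynomial time is therefore $1+\Theta(1/\log n)$. As an application, iterative randomized rounding attains its expected ratio $\ln(4)+\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a fixed polynomial.

Additional Key Words and Phrases: Approximation schemes, linear programming relaxations, network design, representative families

## 1. INTRODUCTION

An instance $I$ of the *Steiner tree* problem consists of a connected undirected graph $G=(V,E)$ on $n$ nodes, rational edge costs $c$, and a set $R\subseteq V$ of *terminals*. The goal is a cheapest tree containing $R$, whose cost we denote by $opt$. We assume that $|R|\ge 2$ and that all costs are positive, since edges of cost zero can be contracted. The encoding length of the instance is $|I|$.

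A *component* $C$ consists of a set $R(C)$ of at least two terminals and a tree containing them, of cost $c(C)$. It becomes *directed* when one terminal of $R(C)$ is declared its *sink*. A directed component *crosses* $U\subseteq R$ if $R(C)$ meets $U$ and the sink lies outside $U$. Fix a root $r\in R$. The *directed-component cut relaxation* [Polzin and Vahdati-Daneshmand 2003; Byrka et al. 2013] is

$$
\begin{aligned}
\min\ & \sum_{C} c(C)\,x_C && \text{(DCR)}\\
s.t.\ & \sum_{C \text{ crosses } U} x_C \ge 1, && \forall\, \emptyset\neq U\subseteq R\setminus\{r\};\\
& x_C\ge 0, && \forall \text{ directed components } C.
\end{aligned}
$$

Its optimal value is $opt_f$. One usually admits only a cheapest tree for each set of terminals. Admitting all trees leaves $opt_f$ unchanged.

Byrka et al. [2013] obtained their $(\ln(4)+\varepsilon)$-approximation by repeatedly sampling a component from a near-optimal solution to DCR. Goemans et al. [2012] proved that the integrality gap of DCR is at most $\ln(4)$, and also that computing $opt_f$ is strongly **NP**-hard. Thus the relaxation has to be approximated. The standard tool is the following consequence of a theorem of Borchers and Du [1997]. Here $opt_{f,k}$ is the optimum of DCR restricted to components with at most $k$ terminals.

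THEOREM 1. *[Borchers and Du 1997; Byrka et al. 2013] For every $k\ge2$, $opt_{f,k}\le (1+1/\lfloor\log_2 k\rfloor)\cdot opt_f$.*

Enumerating these components yields a $(1+\varepsilon)$-approximation in time $n^{2^{O(1/\varepsilon)}}$. To guarantee an error of ten percent in this way, one lists all sets of up to 1024 terminals. Goemans et al. [2012] point out this running time as a major drawback of the relaxation, and remark that nothing better is known.

A sharper analysis does not help: on some instances, every $(1+\varepsilon)$-approximate solution uses a component with $2^{\Omega(1/\varepsilon)}$ terminals (Lemma 19). Even the dynamic program of Dreyfus and Wagner [1972], run on a single component of that size, takes time doubly exponential in $1/\varepsilon$. It is natural to ask whether the second exponential belongs to the relaxation or only to the method. As far as we know, this has not been investigated.

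### 1.1 Our Results and Techniques

We show that one exponential suffices.

THEOREM 2. *There is a deterministic algorithm which, given an instance $I$ and $\varepsilon\in(0,1]$, computes a feasible solution to DCR of cost at most $(1+\varepsilon)\cdot opt_f$ in time $2^{O(1/\varepsilon)}\cdot|I|^{O(1)}$.*

The exponent of $|I|$ is an absolute constant. The solution consists of $(n/\varepsilon)^{O(1)}$ explicitly given trees, which need not be cheapest for their terminal sets. Under Gap-ETH, which we recall in Section 6.2, the dependence on $\varepsilon$ is optimal.

THEOREM 3. *Assume Gap-ETH. Then $opt_f$ cannot be approximated within $1+\varepsilon$ in time $2^{o(1/\varepsilon)}\cdot n^{O(1)}$, nor within $1+o(1/\log n)$ in polynomial time. This holds even for unit edge costs.*

Theorem 2 gives a factor $1+1/\log n$ in polynomial time, so the second bound is tight as well. Since iterative randomized rounding accesses DCR as a black box, it inherits the speedup.

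COROLLARY 4. *There is a randomized algorithm for the Steiner tree problem with expected approximation ratio $\ln(4)+\varepsilon$ and running time $2^{O(1/\varepsilon)}\cdot|I|^{O(1)}$.*

The proof of Theorem 2 has three ingredients.

The first is a reduction to a *pricing problem*. An ultrametric on the terminals assigns to each component a value, namely the weight of its bridges. The pricing problem asks for a component of maximum value per unit of cost. DCR has exponentially many variables and exponentially many constraints, and arbitrary weights on the constraints would not define an ultrametric. We therefore use a potential function built from the most violated partitions of $R$ at different levels of demand. These partitions are automatically nested.

The second ingredient, and the central one, is a *Thinness Lemma*. Consider a best component and one of its subtrees, of cost $\gamma$. Either the subtree is almost as good as the whole component, or its terminals are at ultrametric distance more than $\varepsilon\gamma$ from all the other terminals of the component. In the second case, the rest of the component sees the subtree only through its clusters at scale $\varepsilon\gamma$, and there are $O(1/\varepsilon)$ of those. This already leads to a dynamic program with $n^{O(1/\varepsilon)}$ states.

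The third ingredient removes $\varepsilon$ from the exponent of $n$. We express the weight of the bridges through determinants without cancellations, one for each dyadic range of scales. Linear algebra then selects $2^{O(1/\varepsilon)}$ partial solutions that can stand in for all the others.

We have not optimized constants, and we make no claim of practicality. Theorem 3 concerns the relaxation. It says nothing about the time needed to reach a given ratio for Steiner tree.

### 1.2 Related Work

DCR is equivalent to several other *hypergraphic* relaxations, including one with a constraint for each partition of the terminals [Könemann et al. 2011; Chakrabarty et al. 2010]. On quasi-bipartite graphs, and more generally on graphs without a claw of Steiner nodes, it has the same value as the bidirected cut relaxation and can be solved exactly [Chakrabarty et al. 2010; Feldmann et al. 2016]. On general graphs the bidirected cut relaxation is weaker. Its integrality gap was shown to be below 2 by Byrka et al. [2024], and at most 1.898 by Paschmanns and Traub [2026].

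The combinatorial algorithms of Robins and Zelikovsky [2005] and Traub and Zenklusen [2022] also enumerate components of bounded size. Very recently the ratio $\ln(4)$ was beaten. Hajiaghayi and Hajiaghayi [2026] obtain $\ln(4)-3\cdot10^{-6}$ by local search, and Li et al. [2026] obtain 1.288 from a different LP. The latter algorithm splits the instance along the clusters of a minimum terminal spanning tree and then enumerates groups of $2^{O(1/\varepsilon)}$ terminals. Corollary 4 does not compete with these ratios. We leave open whether thin components can speed up these algorithms too.

Several of our tools come from elsewhere. Traub and Zenklusen [2021] introduced a different notion of thin components for weighted tree augmentation. We borrow from them the name and the plan of bounding width in place of size. The nested partitions are an instance of the principal lattice of partitions [Narayanan 1991], and our potential follows the multiplicative weights method (see, e.g., [Garg and Könemann 2007]). Representative families based on exterior products go back to Lovász [1977], and were made algorithmic by Marx [2009] and Fomin et al. [2016]. To select them we use the barycentric spanners of Awerbuch and Kleinberg [2008].

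### 1.3 Organization

Section 2 collects notation and known facts. Section 3 reduces DCR to the pricing problem. In Section 4 we prove the Thinness Lemma and derive a first algorithm with running time $|I|^{O(1/\varepsilon)}$. Section 5 refines it to the bound of Theorem 2. Section 6 contains the lower bounds.

## 2. PRELIMINARIES

We write $d$ for the shortest-path metric of $G$, and $st(S)$ for the minimum cost of a tree containing $S\subseteq R$. For a partition $P$ of $R$, let $|P|$ be its number of parts and $\kappa_P(S)$ the number of parts that meet $S$. A component $C$ stands for $R(C)$ when it is the argument of a set function.

We need one classical result on submodular functions, the Dilworth truncation theorem.

THEOREM 5. *(See [Schrijver 2003, Chapter 48].) Let $h$ be a submodular function on the subsets of $R$. Then*
$$\max\Big\{\sum_{s\in R} z_s \ \Big|\ z\in\mathbb{R}^R,\ \sum_{s\in U}z_s\le h(U)\ \ \forall\,\emptyset\ne U\subseteq R\Big\}=\min_P\sum_{U\in P}h(U),$$
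*where $P$ ranges over the partitions of $R$. A minimizing partition can be found in polynomial time, given an oracle for $h$.*

The next lemma is a form of the known equivalence between DCR and the partition relaxation [Chakrabarty et al. 2010]; see also [Frank et al. 2003] for the orientation argument. We include the short proof.

LEMMA 6. *Every feasible solution $x$ to DCR satisfies*
$$\sum_C x_C\,(\kappa_P(C)-1)\ \ge\ |P|-1\qquad\text{for all partitions $P$ of $R$.}\tag{1}$$
*Conversely, given nonnegative weights $x$ on undirected components that satisfy (1), one can compute in polynomial time a feasible solution to DCR of no larger cost.*

PROOF. Add up the constraints of DCR for the $|P|-1$ parts that avoid $r$. A component never crosses the part containing its sink, so it crosses at most $\kappa_P(C)-1$ parts. This gives (1).

For the converse, let $cov(U)$ be the total weight of the components that meet $U$. Set $h(U)=cov(U)$ if $r\in U$, and $h(U)=cov(U)-1$ otherwise. This function is submodular. By (1), $\sum_{U\in P}h(U)\ge cov(R)$ for every $P$, with equality for $P=\{R\}$.

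Theorem 5 yields a vector $z$ with $z(R)=cov(R)$ and $z(U)\le h(U)\le cov(U)$ for all nonempty $U$. Note that $z_s\ge cov(R)-cov(R\setminus\{s\})\ge0$. By Hall's theorem, each weight $x_C$ can be distributed among the possible sinks of $C$ so that terminal $s$ receives $z_s$ in total. The weight crossing a nonempty set $U\subseteq R\setminus\{r\}$ is then $cov(U)-z(U)\ge1$.

Hence it suffices to solve DCR restricted to the orientations of the given components. This LP has a flow formulation of polynomial size [Byrka et al. 2013, proof of Lemma 8]. □

An *ultrametric* on $R$ is a symmetric function $w:R\times R\to\mathbb{Q}_{\ge0}$ with $w(s,s)=0$ and $w(s,s'')\le\max\{w(s,s'),w(s',s'')\}$. Distinct terminals may have distance zero. For sets, $w(A,B)$ is the minimum of $w$ over $A\times B$.

For $t\ge0$, the relation $w\le t$ is an equivalence relation. We call its classes the *$t$-clusters*, and let $\kappa_t(S)$ be the number of them that meet $S$. For nonempty $S$ define
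$$br_w(S):=\int_0^\infty(\kappa_t(S)-1)\,dt .$$
By Kruskal's algorithm, this is the weight of a minimum spanning tree on $S$ with respect to $w$. If $w$ is the bridge weight function of a terminal spanning tree, it is the cost of the *bridges* of $S$ in the sense of Byrka et al. [2013]. Joining two spanning trees by one edge shows that, for disjoint nonempty $A$ and $B$,
$$br_w(A\cup B)\le br_w(A)+br_w(B)+w(A,B).\tag{2}$$

The *efficiency* of a component is $br_w(C)/c(C)$. Let $\beta(w):=\max_{|S|\ge2}br_w(S)/st(S)$ be the largest efficiency of any component. We use the Bridge Lemma of Byrka et al. [2013] in the following form.

LEMMA 7. *For every ultrametric $w$, one has $\beta(w)\ge br_w(R)/opt_f$.*

PROOF. Let $x$ be an optimal solution to DCR. Apply (1) to the partition into $t$-clusters and integrate over $t$. This gives $br_w(R)\le\sum_Cx_C\,br_w(C)\le\beta(w)\cdot opt_f$. □

Throughout the paper, $q\ge16$ is a power of two which plays the role of $1/\varepsilon$.

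## 3. FROM PRICING TO DCR

In this section we derive Theorem 2 from the following result, which is proved in Sections 4 and 5.

THEOREM 8. *Given an ultrametric $w$ on $R$, a component of efficiency at least $(1-3/q)\,\beta(w)$ can be computed deterministically in time $2^{O(q)}$ times a fixed polynomial in the encoding length of $I$ and $w$.*

We first study the most violated partitions (Section 3.1), and then use them to choose the ultrametrics (Section 3.2).

### 3.1 Deficient Partitions

Let $X$ be a multiset of undirected components, and let $cov(U)$ count the members of $X$ that meet $U$. For an integer $\lambda\ge0$ and a partition $P$, define
$$F_\lambda(P):=\lambda(|P|-1)-\sum_{C\in X}(\kappa_P(C)-1)=|X|-\lambda-\sum_{U\in P}(cov(U)-\lambda).$$
The *deficiency* of $X$ at level $\lambda$ is $D_\lambda:=\max_PF_\lambda(P)$. It is an integer between $0$ and $\lambda n$. For $\lambda\ge1$ it vanishes exactly when $X$, with weight $1/\lambda$ on each member, satisfies (1).

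Let $P_\lambda$ be an arbitrary maximizer of $F_\lambda$. By Theorem 5 we can compute one in polynomial time. We write $P\vee Q$ for the finest common coarsening of $P$ and $Q$.

LEMMA 9. *Let $\lambda\ge1$ and $Q=P_{\lambda-1}$. For every partition $P$,*
$$F_\lambda(P)\le D_\lambda-\big(|Q|-|P\vee Q|\big).$$

PROOF. Starting from $P$, we treat the parts $U$ of $Q$ one at a time. Let $A_1,\dots,A_j$ be the parts of the current partition that meet $U$. Merge them into one part, and record the sets $U\cap A_1,\dots,U\cap A_j$. We have
$$cov\Big(\bigcup_iA_i\Big)+\sum_icov(U\cap A_i)\ \le\ cov(U)+\sum_icov(A_i),$$
as one checks for each component, distinguishing whether it meets $U$. Both sides involve $j+1$ sets.

At the end the current partition is $P':=P\vee Q$, and the recorded sets form a partition $P''$. The pair $P',P''$ has as many parts as the pair $P,Q$, and its total coverage is no larger. Hence $F_\lambda(P)+F_\lambda(Q)\le F_\lambda(P'')+F_\lambda(P')$. Therefore
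$$F_\lambda(P)\le D_\lambda+F_\lambda(P')-F_\lambda(Q)=D_\lambda+F_{\lambda-1}(P')-F_{\lambda-1}(Q)+|P'|-|Q|.$$
The claim follows because $Q$ maximizes $F_{\lambda-1}$. □

COROLLARY 10. *For every $\lambda\ge1$:*

(a) *$P_\lambda$ refines $P_{\lambda-1}$.*

(b) *Adding a component $C$ to $X$ decreases $D_\lambda$ by at least $\kappa_{P_{\lambda-1}}(C)-1$.*

(c) *$|P_\lambda|-1\ge D_\lambda-D_{\lambda-1}$.*

PROOF. Let $Q=P_{\lambda-1}$. For $P=P_\lambda$, Lemma 9 gives $|P\vee Q|\ge|Q|$. Thus $P\vee Q=Q$, which is (a).

For (b), observe that every $P$ satisfies
$$\kappa_Q(C)-\kappa_P(C)\le\kappa_Q(C)-\kappa_{P\vee Q}(C)\le|Q|-|P\vee Q|.$$
By Lemma 9, the new value $F_\lambda(P)-(\kappa_P(C)-1)$ is at most $D_\lambda-(\kappa_Q(C)-1)$.

Finally, $D_\lambda=F_{\lambda-1}(P_\lambda)+|P_\lambda|-1\le D_{\lambda-1}+|P_\lambda|-1$. □

### 3.2 The Algorithm

Set $\eta:=1/q$, $\theta:=1-\eta$, $\Lambda:=q^2\lceil\log_2(nq^2)\rceil$ and $L:=2\Lambda$. The algorithm is given in Figure 1.

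> (1) Let $X:=\emptyset$.
>
> (2) While $D_\Lambda>0$:
>
> &emsp;(2a) Compute $P_0,\dots,P_{L-1}$. Let $w(s,s')$ be the sum of $\theta^\lambda$ over all $\lambda<L$ such that $P_\lambda$ separates $s$ from $s'$.
>
> &emsp;(2b) Compute a component by Theorem 8, and add it to $X$.
>
> (3) Give weight $1/\Lambda$ to each member of $X$, and apply Lemma 6.

Fig. 1. An approximation scheme for DCR.

By Corollary 10(a), the function $w$ is an ultrametric, and
$$br_w(S)=\sum_{\lambda=0}^{L-1}\theta^\lambda\,(\kappa_{P_\lambda}(S)-1).\tag{3}$$

LEMMA 11. *The algorithm of Figure 1 stops after at most $nL^2$ iterations. It returns a feasible solution to DCR of cost at most $(1+11/q)\cdot opt_f$.*

PROOF. Consider the potential $\Phi:=\sum_{\lambda=1}^L\theta^\lambda D_\lambda$. Initially $\Phi\le n\sum_\lambda\lambda\theta^\lambda\le nq^2$. At the start of every iteration, $\Phi\ge\theta^\Lambda$.

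From $\theta^\Lambda\le(nq^2)^{-q}$ and $\Lambda\le nq^4$ we get $\theta^LD_L\le\theta^{2\Lambda}\cdot2\Lambda n\le\eta\,\theta^\Lambda\le\eta\,\Phi$. By (3), Corollary 10(c) and $D_0=0$,
$$br_w(R)\ \ge\ \sum_{\lambda=1}^{L-1}\theta^\lambda(D_\lambda-D_{\lambda-1})\ \ge\ \eta\sum_{\lambda=1}^{L-1}\theta^\lambda D_\lambda\ \ge\ \eta(1-\eta)\,\Phi .$$
By Theorem 8 and Lemma 7, the component $C$ chosen in Step (2b) satisfies
$$br_w(C)\ \ge\ (1-3\eta)\,\frac{c(C)}{opt_f}\,br_w(R).\tag{4}$$
In particular $br_w(C)>0$. By Corollary 10(b), the integer $\sum_{\lambda=1}^LD_\lambda\le nL^2$ then decreases in each iteration, which bounds the number of iterations. The output is feasible by Lemma 6.

By Corollary 10(b) and (3), adding $C$ decreases $\Phi$ by at least $\theta\cdot br_w(C)$. So $\Phi$ is multiplied by at most $\exp(-(1-5\eta)\,\eta\,c(C)/opt_f)$. If $c'$ is the total cost of all chosen components except the last one, it follows that
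$$(1-5\eta)\,\eta\,\frac{c'}{opt_f}\ \le\ \ln(nq^2)+\Lambda\ln\frac1\theta\ \le\ \Lambda\eta^2+\frac{\Lambda\eta}{1-\eta}.$$
The last component costs at most $2\,opt_f$, by (4) and $br_w(C)\le br_w(R)$. Since $\eta\le1/16$, the cost of the output is at most
$$\Big(\frac{\eta+1/(1-\eta)}{1-5\eta}+\frac2\Lambda\Big)\,opt_f\ \le\ (1+11\eta)\,opt_f.\qquad\square$$

PROOF OF THEOREM 2. Let $q$ be the smallest power of two with $q\ge11/\varepsilon$. The ultrametrics in Step (2a) have encoding length $(nq)^{O(1)}$. The claim follows from Lemma 11 and Theorem 8. □

PROOF OF COROLLARY 4. The algorithm of Byrka et al. [2013] computes a $(1+\varepsilon/2)$-approximate solution $x$ to DCR, samples a component with probability proportional to $x_C$, contracts its terminals, and repeats. Their Theorem 21 bounds the expected cost by $(\ln(4)+\varepsilon)\cdot opt$. About the fractional solutions, its proof uses only their feasibility, their cost, and some common upper bound on $\sum_Cx_C$. It does not use that components are small, or cheapest for their terminals. Hence we may compute these solutions by Theorem 2. There are at most $|R|-1$ iterations. □

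## 4. THIN COMPONENTS

We now turn to the pricing problem. After rounding the input (Section 4.1), we show that some nearly best component is thin (Section 4.2). We then give a dynamic program (Section 4.3) and a first bound on its running time (Section 4.4).

### 4.1 Skeletons and Rounding

A *skeleton* is a rooted tree in which each inner node has exactly two children. Every node has a *position* in $V$, and the positions of the leaves are distinct terminals. We identify the leaves with their positions. Inner nodes may share positions with other nodes.

Replacing the edges of a skeleton by shortest paths yields a connected subgraph, and hence a component on its leaves. Conversely, for $|S|\ge2$ an optimal tree on $S$ can be made binary in the usual way. This gives a skeleton with leaf set $S$, with $2|S|-2$ edges, and of total $d$-length at most $st(S)$.

We may assume that $w$ is not identically zero. Scale it so that $\max_{s\ne s'}w(s,s')/d(s,s')=1$. Then $w\le d$ and $\beta(w)\ge1$. Let $S^*$ attain $\beta(w)$, and let $\Delta$ be the largest $d$-distance within $S^*$. We try all possible values of $\Delta$, of which there are fewer than $n^2$, and return the most efficient component found. Define
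$$\mu:=\frac{\Delta}{4nq^2},\qquad\hat w:=\Big\lfloor\frac w\mu\Big\rfloor,\qquad\ell(v,v'):=\Big\lceil\frac{d(v,v')}\mu\Big\rceil+q,\qquad\Gamma:=8n^2q^2 .$$
The formula for $\ell$ applies also when $v=v'$. The function $\hat w$ is an integral ultrametric, $\ell$ satisfies the triangle inequality, and $\hat w\le\ell$ on $R\times R$.

The *length* of a skeleton is the sum of $\ell$ over its edges. If it has a leaf set $S$ with $|S|\ge2$, its *efficiency* is $br_{\hat w}(S)$ divided by its length. Let $\hat\beta$ be the largest efficiency of a skeleton of length at most $\Gamma$.

LEMMA 12. *For the right value of $\Delta$, any skeleton of efficiency at least $\hat\beta-1/q$ yields a component of efficiency at least $(1-3/q)\,\beta(w)$.*

PROOF. Since $\Delta\le st(S^*)\le n\Delta$, we have $4nq^2\le st(S^*)/\mu\le4n^2q^2$. Hence there is a skeleton on $S^*$ of length at most
$$st(S^*)/\mu+2n(q+1)\le(1+1/q)\,st(S^*)/\mu\le\Gamma .$$
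From $br_w(S^*)\ge st(S^*)$ we also get
$$br_{\hat w}(S^*)\ge br_w(S^*)/\mu-n\ge(1-1/q)\,br_w(S^*)/\mu .$$
Thus $\hat\beta\ge(1-2/q)\beta(w)$, and $\hat\beta-1/q\ge(1-3/q)\beta(w)$. Finally, $w\ge\mu\hat w$ and $d\le\mu\ell$. So the component obtained from a skeleton is at least as efficient as the skeleton. □

For the rest of Sections 4 and 5, we write $w$ for $\hat w$ and $br$ for $br_{\hat w}$. All clusters refer to this ultrametric.

### 4.2 The Thinness Lemma

For a node $u$ of a skeleton, let $S_u$ be the leaf set and $\ell_u$ the length of the subtree rooted at $u$. Every inner node has $\ell_u\ge2q$. For $\gamma\ge2q$, let $\tau(\gamma)$ be the largest power of two not exceeding $\gamma/q$, so that
$$q\,\tau(\gamma)\le\gamma<2q\,\tau(\gamma).$$
Consider a skeleton with leaf set $S$. An inner node $u$ other than the root is *separated* if
$$w(S_u,\,S\setminus S_u)>\tau(\ell_u).$$
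The skeleton is *thin* if all such nodes are separated. The name is explained by the following lemma, which implies that $S_u$ meets at most $4q$ clusters at scale $\tau(\ell_u)$.

LEMMA 13. *The leaves of a skeleton of length $\gamma$ lie in a single $\gamma$-cluster. For $t>0$, they meet at most $\max\{1,2\gamma/t\}$ of the $t$-clusters.*

PROOF. The $w$-distance of two leaves is at most the length of the path between them. This gives the first claim. If the leaves meet $k\ge2$ of the $t$-clusters, choose one leaf in each. These leaves cut an Euler tour of the doubled tree into $k$ pieces, each longer than $t$. Hence $kt<2\gamma$. □

LEMMA 14. *[Thinness Lemma] There is a thin skeleton of length at most $\Gamma$ and efficiency at least $\hat\beta-1/q$.*

PROOF. Take a skeleton of efficiency $\hat\beta$, with leaf set $S$ and length $\gamma\le\Gamma$. Let $u$ be an inner node other than the root. Delete the subtree of $u$ and suppress the parent of $u$. What remains is a skeleton on $S\setminus S_u$ of length at most $\gamma-\ell_u$. Hence $br(S\setminus S_u)\le\hat\beta\,(\gamma-\ell_u)$, which is also true if only one leaf remains. Since $br(S)=\hat\beta\gamma$, inequality (2) gives
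$$w(S_u,\,S\setminus S_u)\ \ge\ \hat\beta\,\ell_u-br(S_u).$$

Let $v$ be a lowest inner node with $br(S_v)\ge(\hat\beta-1/q)\,\ell_v$. Such a node exists, because the root satisfies this inequality. Every inner node $u$ strictly below $v$ violates it, and so
$$w(S_u,\,S_v\setminus S_u)\ \ge\ w(S_u,\,S\setminus S_u)\ >\ \ell_u/q\ \ge\ \tau(\ell_u).$$
The subtree rooted at $v$ is the desired skeleton. □

Thinness also limits how many clusters the rest of the skeleton can occupy near a given subtree.

LEMMA 15. *Let $u$ be a node other than the root in a skeleton with leaf set $S$. Assume that every inner node whose parent is a proper ancestor of $u$ is separated. Then, for every power of two $t$, the set $N:=\{y\in S\setminus S_u\mid w(y,S_u)\le2t\}$ meets at most $8q$ of the $t$-clusters.*

PROOF. Assume $N\neq\emptyset$, and let $v$ be the lowest node with $S_u\cup N\subseteq S_v$. It is a proper ancestor of $u$. One child $v_1$ of $v$ has $S_u\subseteq S_{v_1}$, and the other child $v_2$ has a terminal of $N$ among its leaves. Hence $w(S_{v_1},S_{v_2})\le2t$.

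If $v_i$ is an inner node, it is separated, so $\tau(\ell_{v_i})<2t$. Both $\tau(\ell_{v_i})$ and $t$ are powers of two. Thus $\tau(\ell_{v_i})\le t$ and $\ell_{v_i}<2qt$. By Lemma 13, each of $S_{v_1}$ and $S_{v_2}$ meets at most $4q$ of the $t$-clusters. □

### 4.3 A Dynamic Program

We build skeletons bottom-up, and discard those that can be replaced by others. To make this precise, fix a terminal $a$ and an integer $\gamma$ with $2q\le\gamma\le\Gamma$. Let
$$\tau:=\tau(\gamma),\qquad t_j:=2^j\tau,\qquad J:=1+\log_2q,$$
and note that $t_J>\gamma$. An *$(a,\gamma)$-set* is a set that contains $a$ and is the leaf set of a skeleton of length $\gamma$.

A nonempty set $Y\subseteq R$ is *compatible* with an $(a,\gamma)$-set $S$ if $w(S,Y)>\tau$ and, for each $j=0,\dots,J-1$, the set
$$Y_j:=\{y\in Y\mid w(y,S)\le t_{j+1}\}$$
meets at most $8q$ of the $t_j$-clusters.

Let $\mathcal S$ be a family of $(a,\gamma)$-sets. A subfamily is *representative* if, for every $S\in\mathcal S$ and every $Y$ compatible with $S$, it contains a set $S'$ with the following two properties:

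(R1) For all $y\in Y$ and all powers of two $t\ge\tau$: if $w(y,S)>t$, then $w(y,S')>t$.

(R2) $br(S'\cup Y)\ge br(S\cup Y)$.

Property (R2) preserves the efficiency, and (R1) preserves thinness. The algorithm is given in Figure 2. Its table $\mathcal L(v,\gamma)$ holds skeletons of length exactly $\gamma$ whose root has position $v$.

> (1) For $v\in R$, let $\mathcal L(v,0)$ contain the single leaf $v$. All other tables start empty.
>
> (2) For $\gamma=2q,\dots,\Gamma$ and all $v\in V$:
>
> &emsp;(2a) Form all *candidates*: join two entries of $\mathcal L(v_1,\gamma_1)$ and $\mathcal L(v_2,\gamma_2)$ with disjoint leaf sets under a new root at position $v$, where $\gamma=\gamma_1+\gamma_2+\ell(v,v_1)+\ell(v,v_2)$.
>
> &emsp;(2b) For each $a\in R$, take the leaf sets of the candidates that contain $a$, and compute a representative subfamily. For each of its sets, store one corresponding candidate in $\mathcal L(v,\gamma)$.
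>
> (3) Return the most efficient candidate ever formed.

Fig. 2. The pricing algorithm.

LEMMA 16. *The algorithm of Figure 2 returns a skeleton of efficiency at least $\hat\beta-1/q$. If all representative subfamilies have size at most $H$, it forms $(Hnq)^{O(1)}$ candidates.*

PROOF. Each of the $n(\Gamma+1)$ tables has at most $nH$ entries, which gives the second claim.

For the first claim, let $T$ be the skeleton from Lemma 14. We process its inner nodes other than the root from the bottom up. Leaves count as processed from the start. Processing $u$ means replacing its subtree by a table entry with the same root position and the same length. Call a node of $T$ *active* if its parent is unprocessed. The length below an active node never changes. We maintain two invariants:

- The current tree is a skeleton in which all active inner nodes are separated.
- The value $br$ of its leaf set never decreases.

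Let $u$ be the next node. Both its children are processed, so its current subtree is a candidate. Let $S$ be the leaf set of this subtree, $Y$ the set of the other leaves, $\gamma=\ell_u$ and $\tau=\tau(\gamma)$. Choose any $a\in S$. By the first invariant and Lemma 15, $Y$ is compatible with $S$. So the table for the position of $u$ and length $\gamma$ has an entry whose leaf set $S'$ satisfies (R1) and (R2). We substitute this entry.

The second invariant follows from (R2). By (R1), $w(S',Y)>\tau$. Thus the leaves are still distinct, and $u$ is still separated. Let $v\ne u$ be another inner node that remains active.

- Suppose $v$ is an ancestor of $u$. Then $\tau(\ell_v)\ge\tau$, and every leaf $y$ outside $S_v$ had $w(y,S)>\tau(\ell_v)$. By (R1), $w(y,S')>\tau(\ell_v)$.
- Otherwise $S_v\subseteq Y$. Every $y\in S_v$ had $w(y,S)>\max\{\tau,\tau(\ell_v)\}$, and by (R1) the same bound holds for $S'$.

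In both cases $v$ remains separated.

When only the root is unprocessed, the whole tree is a candidate. It has the same length as $T$ and at least the same efficiency. □

### 4.4 A First Bound

There is a simple way to implement Step (2b). Define
$$low(S):=\int_0^\tau\kappa_t(S)\,dt .$$
Among the sets that meet exactly the same $\tau$-clusters, keep one with the largest value of $low$. If $S'$ is kept in place of $S$, the two sets meet the same clusters at all scales $t\ge\tau$. This gives (R1), and it gives $\kappa_t(S'\cup Y)=\kappa_t(S\cup Y)$ for $t\ge\tau$. At smaller scales neither set shares a cluster with $Y$. Hence
$$br(S'\cup Y)-br(S\cup Y)=low(S')-low(S)\ge0,$$
which is (R2).

By Lemma 13, at most $(n+1)^{4q}$ sets are kept. Together with Lemmas 11, 12 and 16, this already gives a $(1+\varepsilon)$-approximation for DCR in time $|I|^{O(1/\varepsilon)}$.

## 5. A REFINED BOUND

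In this section we construct representative subfamilies whose size does not depend on $n$. The idea is to map each set $S$ to a vector of dimension $2^{O(q)}$. For every compatible $Y$, the quantity $br(S\cup Y)$ will be determined, up to an additive term depending only on the context, by the order of magnitude of a linear function of this vector. A well-chosen basis is then representative.

The linear functions come from the following determinants.

LEMMA 17. *Let $\omega$ be an integral ultrametric on a set $\Omega$ of $N$ elements, and let $k,Z\ge1$ be integers. There are vectors $v_e\in\mathbb Z^k$, $e\in\Omega$, such that every $A\subseteq\Omega$ with $|A|=k$ satisfies*
$$Z^{br_\omega(A)}\ \le\ |\det(v_e:e\in A)|\ \le\ N^{k^2}\,Z^{br_\omega(A)}.$$
*They can be computed in time polynomial in $N$, $k$, $\log Z$ and $\max\omega$.*

PROOF. The clusters of $\omega$ form a laminar family. So we can number the elements $e_1,\dots,e_N$ in such a way that every cluster is an interval. Let $g_h:=\omega(e_h,e_{h+1})$. Then $\omega(e_i,e_{i'})=\max\{g_h\mid i\le h<i'\}$ for $i<i'$.

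Let $A$ consist of the elements with indices $i_1<\dots<i_k$. Then $\kappa_t(A)-1$ is the number of consecutive pairs of $A$ at distance more than $t$. Hence
$$br_\omega(A)=\sum_{b=1}^{k-1}\max\{g_h\mid i_b\le h<i_{b+1}\}.$$
Put $m_h:=(1,h,\dots,h^{k-2})\in\mathbb Z^{k-1}$ and $v_{e_i}:=\big(1,\ \sum_{h<i}Z^{g_h}m_h\big)$. Subtracting consecutive columns and expanding by multilinearity, we obtain
$$\det(v_{e_{i_1}},\dots,v_{e_{i_k}})=\sum_{h_1,\dots,h_{k-1}}Z^{g_{h_1}+\dots+g_{h_{k-1}}}\prod_{b<b'}(h_{b'}-h_b),$$
where the sum ranges over $i_b\le h_b<i_{b+1}$. There are at most $N^{k-1}$ terms. Each Vandermonde product lies between $1$ and $N^{k(k-1)/2}$, and the largest exponent of $Z$ is $br_\omega(A)$. □

We use one determinant for each range of scales $[t_j,t_{j+1})$. The number of clusters met by an $(a,\gamma)$-set is bounded by a geometrically decreasing function of $j$. This is what keeps the total dimension at $2^{O(q)}$.

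LEMMA 18. *Given a family $\mathcal S$ of $(a,\gamma)$-sets, a representative subfamily of size $2^{O(q)}$ can be computed in time polynomial in $|\mathcal S|$, $2^q$ and the input length.*

PROOF. Throughout, $j$ ranges over $0,\dots,J-1$. By Lemma 13, every $S\in\mathcal S$ satisfies $\kappa_{t_j}(S)\le\bar p_j:=4q/2^j$.

We consider all pairs of sequences $(p_j)$ and $(f_j)$ with $1\le p_j\le\bar p_j$ and $0\le f_j\le8q$. There are $2^{O(\log^2q)}$ such pairs. For each pair we select at most $2^{40q}$ of the sets $S\in\mathcal S$ that have $\kappa_{t_j}(S)=p_j$ for all $j$. The output is the union of these selections. Let
$$E:=(2n)^{144q^2J},\qquad Z:=2^{40q+2}E .$$

*The vectors.* Let $\Omega_j$ contain two copies $(B,1)$ and $(B,2)$ of every $t_j$-cluster $B$. Copies of the same cluster have $\omega_j$-distance $0$. Copies of distinct clusters $B,B'$ have distance $\min\{w(B,B'),t_{j+1}\}-t_j$. This defines an integral ultrametric $\omega_j$. If $A\subseteq\Omega_j$ contains copies of exactly those clusters that meet a set $W\subseteq R$, then
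$$br_{\omega_j}(A)=\int_{t_j}^{t_{j+1}}(\kappa_t(W)-1)\,dt.\tag{5}$$

Apply Lemma 17 to $\omega_j$ with $k_j:=p_j+f_j\le12q$. Let $M_j(S)$ be the $k_j\times p_j$ matrix with columns $v_{(B,1)}$, where $B$ ranges over the $t_j$-clusters that meet $S$. Let $\xi_j(S)$ be the vector of its $p_j\times p_j$ minors, and set
$$\xi(S):=Z^{low(S)}\cdot\xi_0(S)\otimes\dots\otimes\xi_{J-1}(S).$$
The dimension $K$ of this vector satisfies
$$K=\prod_j\binom{p_j+f_j}{p_j}\le\prod_j\binom{12q}{\bar p_j}\le\prod_j\big(3e\cdot2^j\big)^{4q/2^j}\le2^{40q}.$$
Its entries are integers with $(nq)^{O(1)}$ bits, because $t_j\le\Gamma$ and $low(S)\le n\Gamma$.

*The selection.* Choose a basis of the span of the vectors $\xi(S)$ among these vectors. As long as some $\xi(S)$ has a coefficient of absolute value more than 2 in this basis, exchange it for the corresponding basis vector. Each exchange more than doubles the volume of the basis. The squared volume is a positive integer with $(Knq)^{O(1)}$ bits, so there are $(Knq)^{O(1)}$ exchanges. We select the sets of the final basis. Then, for every linear function $\psi$ and every $S$ under consideration with $\psi(\xi(S))\neq0$, some selected $S'$ has
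$$|\psi(\xi(S'))|\ \ge\ |\psi(\xi(S))|/(2K).\tag{6}$$

*The linear function.* Let $S\in\mathcal S$ and let $Y$ be compatible with $S$. Consider the pair of sequences $p_j=\kappa_{t_j}(S)$ and $f_j=\kappa_{t_j}(Y_j)$. The sets $Y_j$ are those defined by $S$, and they stay fixed from now on.

Form a matrix $M'_j$ with one column for each $t_j$-cluster $B$ that meets $Y_j$. This column is $v_{(B,2)}$ if $B$ meets $S$, and $v_{(B,1)}$ otherwise. For any $W\in\mathcal S$ with the same sequence $(p_j)$, let
$$\Psi(W):=Z^{low(W)}\prod_j\det\big[\,M_j(W)\mid M'_j\,\big].$$
By Laplace expansion, $\Psi(W)$ is a linear function of $\xi(W)$.

The $j$-th determinant has a repeated column if $W$ meets a $t_j$-cluster that meets $Y_j$ but not $S$. Otherwise its columns belong to distinct elements of $\Omega_j$, and Lemma 17 applies. In particular $\Psi(S)\ne0$. Whenever $\Psi(W)\ne0$, Lemma 17 and (5) give $Z^{val(W)}\le|\Psi(W)|\le E\cdot Z^{val(W)}$ for the integer
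$$val(W):=low(W)+\sum_j\int_{t_j}^{t_{j+1}}\big(\kappa_t(W\cup Y_j)-1\big)\,dt .$$
By (6), some selected $S'$ has $|\Psi(S')|\ge|\Psi(S)|/(2K)$. Since $Z>2KE$, we conclude that
$$\Psi(S')\ne0\qquad\text{and}\qquad val(S')\ge val(S).$$

*Property (R1).* For $t\ge t_J$, both $S$ and $S'$ lie in the $t$-cluster of $a$, by Lemma 13. So (R1) holds at these scales. For $t=t_j$ we use downward induction on $j$. Suppose $w(y,S')\le t_j$. By the induction hypothesis $w(y,S)\le t_{j+1}$, that is, $y\in Y_j$. The $t_j$-cluster of $y$ therefore meets both $Y_j$ and $S'$. Since $\Psi(S')\neq0$, it also meets $S$. Hence $w(y,S)\le t_j$.

*Property (R2).* Let $W\in\{S,S'\}$. We distinguish three ranges of $t$.

- For $t<\tau$ we have $\kappa_t(W\cup Y)=\kappa_t(W)+\kappa_t(Y)$, by compatibility and (R1).
- Let $t_j\le t<t_{j+1}$. The set $Y\setminus Y_j$ is at distance more than $t_{j+1}$ from $S$. The same holds for its distance from $S'$, by (R1), and from $Y_j$, by the ultrametric inequality. Thus $\kappa_t(W\cup Y)=\kappa_t(W\cup Y_j)+\kappa_t(Y\setminus Y_j)$.
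- For $t\ge t_J$ we have $\kappa_t(W\cup Y)=\kappa_t(\{a\}\cup Y)$.

Integrating over $t$ gives $br(S'\cup Y)-br(S\cup Y)=val(S')-val(S)\ge0$. □

PROOF OF THEOREM 8. For each value of $\Delta$, run the algorithm of Figure 2, using Lemma 18 in Step (2b). The claim follows from Lemmas 12 and 16 with $H=2^{O(q)}$. □

## 6. LOWER BOUNDS

We first show that large components are unavoidable (Section 6.1), and then prove Theorem 3 (Section 6.2).

### 6.1 The Size of the Components

The binary trees used by Borchers and Du [1997] to bound the $k$-Steiner ratio from below also work for the relaxation.

LEMMA 19. *If $2\le k<2^{1/\varepsilon-2}$, there is an instance with $opt_{f,k}>(1+\varepsilon)\cdot opt_f$.*

PROOF. Let $G$ be a complete binary tree of height $h$, whose leaves are the terminals. Edges incident to leaves have cost 2. For $i\ge1$, edges between heights $i$ and $i+1$ have cost $2^i$. Then $opt_f\le opt=(h+1)2^h$. For distinct leaves, set $w(s,s'):=2^j$ if their lowest common ancestor has height $j$.

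Let $S$ be a set of at least two leaves with lowest common ancestor at height $j$, and with $k_i$ ancestors at height $i$ (so $k_0=|S|$). Then
$$st(S)=k_0+\sum_{i=0}^{j-1}2^ik_i\qquad\text{and}\qquad br_w(S)=st(S)-2^j .$$
In particular $br_w(R)=h2^h$.

If $|S|\le k$, then $2^ik_i\le\min\{2^ik,2^j\}$, and so $st(S)\le(\log_2k+3)\,2^j$. It follows that $st(S)\ge(1+\frac1{\log_2k+2})\,br_w(S)$. As in the proof of Lemma 7, this implies
$$opt_{f,k}\ge\Big(1+\frac1{\log_2k+2}\Big)\,h2^h .$$
The claim follows for $h$ large enough. □

### 6.2 The Running Time

*Gap-ETH* [Dinur 2016; Manurangsi and Raghavendra 2017] asserts that there are constants $\delta,\zeta>0$ for which the following problem cannot be solved in time $O(2^{\zeta M})$. Given a 3-CNF formula with $M$ clauses, decide whether it is satisfiable or every assignment violates at least $\delta M$ clauses. By standard reductions of linear size [Papadimitriou and Yannakakis 1991; Feige 1998], we may assume that each clause has three distinct variables and that each variable occurs in exactly five clauses.

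LEMMA 20. *Given such a formula with $M\ge8$ clauses, one can construct in polynomial time an instance with $14M+1$ nodes and unit edge costs such that:*

(a) *If the formula is satisfiable, then $opt_f\le8M$.*

(b) *If every assignment violates at least $\delta M$ clauses, then $opt_f\ge(1+\frac\delta{105M})\cdot8M$.*

PROOF. There is a terminal $e_i$ for each clause $i$. For each occurrence of a variable $y$ in a clause $i$, there are two terminals $e_{y,i,0}$ and $e_{y,i,1}$. Thus $|R|=7M$.

Order the five clauses of each variable $y$ cyclically, and let $\pi_y(i)$ be the predecessor of $i$ in this order. For each clause $i$ and each of the seven assignments $\alpha$ to its variables that satisfy it, define a set of seven terminals
$$A_{i,\alpha}:=\{e_i\}\cup\{e_{y,i,\alpha(y)},\ e_{y,\pi_y(i),1-\alpha(y)}\mid y\text{ occurs in }i\}.$$
The graph has a Steiner node for each set, adjacent to the terminals of that set. One more Steiner node, the *hub*, is adjacent to all the set nodes.

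A satisfying assignment selects $M$ sets that partition $R$. Together with the hub they form a Steiner tree of cost $8M$, which proves (a).

For (b), consider $M-u$ pairwise disjoint sets. They belong to distinct clauses, so exactly $u$ clauses have no set. At most $3u$ variables occur in those clauses. Every other variable gets the same value from its five sets, because disjointness forces cyclically consecutive sets to agree. These values satisfy all but at most $15u$ clauses. Therefore $15u\ge\delta M$, and any family of pairwise disjoint sets has at most $k:=(1-\delta/15)M$ members. Note that $k\ge7$.

We claim that every tree containing exactly $s\ge2$ terminals has cost at least $\frac{8k}{7k-1}(s-1)$. Let $m$ be its number of set nodes.

If the tree avoids the hub, its cost is $s+m-1\le7m$. So $s-1\le6m$, and the cost is at least $\frac76(s-1)\ge\frac{8k}{7k-1}(s-1)$.

If the tree contains the hub, its cost is $s+m$. Its terminals are covered by its $m$ sets. A maximal disjoint subfamily has at most $\min\{m,k\}$ members, and each further set contributes at most six new terminals. Hence $s\le6m+\min\{m,k\}$, and
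$$\frac{s+m}{s-1}\ \ge\ 1+\frac{m+1}{6m+\min\{m,k\}-1}\ \ge\ 1+\frac{k+1}{7k-1}=\frac{8k}{7k-1}.$$
The second inequality holds because the fraction decreases for $m\le k$ and, as $k\ge7$, does not decrease for $m\ge k$. This proves the claim.

Now apply (1) to the partition into singletons:
$$opt_f\ \ge\ \frac{8k\,(7M-1)}{7k-1}=8M\cdot\frac{7-1/M}{7-1/k}\ \ge\ 8M\Big(1+\frac{1/k-1/M}7\Big)\ \ge\ 8M\Big(1+\frac\delta{105M}\Big).\qquad\square$$

PROOF OF THEOREM 3. A $(1+\varepsilon)$-approximation of $opt_f$ with $\varepsilon=\delta/(106M)$ distinguishes the two cases of Lemma 20. A running time of $2^{o(1/\varepsilon)}n^{O(1)}=2^{o(M)}$ would contradict Gap-ETH.

Next suppose that a factor $1+o(1/\log n)$ can be achieved in time $O(n^b)$, for a constant $b\ge2$. Attach pendant Steiner nodes to the hub until $n=\lceil2^{\zeta M/(2b)}\rceil$. This does not change $opt_f$. The relative error is now $o(1/M)$ and the running time is $O(2^{\zeta M/2})$, again a contradiction. □
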